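# Bounding the Expected Robustness of Graph Convolutional Networks by a Single Matrix Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbahaddou et al. (2024) bounded the vulnerability of Graph Convolutional Networks (GCNs) to node feature attacks in terms of weight norms and sums of normalized walks. Their proof unrolls the message passing at each node into nested sums. In this work, we derive both of their bounds from one entrywise matrix inequality: the change in a GCN's output is dominated by the output of a linear network with nonnegative weights. The proof takes a few lines, and it also shows that the vulnerability is zero whenever the bound is at most one. We further show that the graph factors are optimal, which determines how the walk length in the original statement has to be counted.

## 1 Introduction

Graph Convolutional Networks (Kipf & Welling, 2017) repeatedly mix the features of neighboring nodes, so an attacker who perturbs one node also affects the predictions at others. The main theorem of Abbahaddou et al. (2024, Theorem 4.1) quantifies this effect. It bounds the probability of a large output change by a product of weight norms times a sum over walks, and it motivates their GCORN defense.

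In this work, we prove the theorem without following individual nodes or walks. In a GCN layer, the graph multiplies from the left and the weights multiply from the right. Taking entrywise absolute values removes the activation and preserves this structure. After $L$ layers, all graph factors therefore stand on one side of the perturbation and all weights on the other, and we need to take a norm only once.

Our contributions are: **(i)** a short, self-contained proof of both bounds with unchanged constants, given in full in Appendix A, and **(ii)** examples showing that the graph factors cannot be reduced. In particular, the walks "of length $L-1$" in the original statement must have $L-1$ intermediate nodes and $L$ edges, as they do in the original proof. With $L-1$ edges the statement is false in general.

## 2 Related Work

The *expected robustness bound* is due to Abbahaddou et al. (2024) and is restated by Abbahaddou (2026, Theorem 5.4.1). The same walk sums appear in later bounds concerning initialization (Ennadir et al., 2024) and pooling (Ennadir et al., 2025). We know of no simpler published proof of the theorem than the original one, with which we compare in Section 4.1.

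The *sensitivity analysis* of neural networks through products of weight norms goes back at least to Szegedy et al. (2014). For graphs, Topping et al. (2022, Lemma 1) and Di Giovanni et al. (2023, Theorem 3.2) bound node-to-node Jacobians by entries of powers of the propagation matrix. Their constants are different, being expressed through derivative bounds, or through the width and the largest weight. For the linearized GCN of Zügner et al. (2018), the output change is exactly a product of a graph factor, the perturbation and a weight factor. Mafi et al. (2026) use this separation to construct attacks.

Our tool comes from *robustness certification*. Passing a perturbation radius through the entrywise absolute value of a weight matrix is the basic rule of interval bound propagation (Gowal et al., 2018), a method that Liu et al. (2020) applied to GCNs. Products of absolute weights also underlie path norms (Neyshabur et al., 2015). We claim no novelty for this rule. Our observation is that, in matrix form, it yields the whole theorem.

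## 3 Expected Adversarial Robustness

We fix a graph $G$ with node set $\mathcal V$ of size $n$. A feature attack replaces $X\in\mathbb R^{n\times K}$ by $\tilde X=X+Z$ and leaves the graph and the order of its nodes unchanged.

**Norms.** For a matrix $M$, we write $|M|$ for its entrywise absolute value, and we compare matrices entrywise. The all-ones column vector is $\mathbf 1$. The induced norms

$$\|M\|_1=\max_j\sum_i|M_{ij}|,\qquad \|M\|_\infty=\max_i\sum_j|M_{ij}|$$

are submultiplicative, take the same value at $M$ and $|M|$, and are monotone on nonnegative matrices. The output distances are $d_p(Y,\tilde Y)=\|\tilde Y-Y\|_p$ for $p\in\{1,\infty\}$.

**Budgets.** As the feature distance $d^{0,1}$, Abbahaddou et al. (2024) use either an induced matrix norm of $Z$, such as the spectral norm, or the largest row norm $\max_u\|Z_u\|_{\ell_q}$ with $0<q\le\infty$. Each of these is at least $\max_{u,j}|Z_{uj}|$. For the $d_\infty$ bound, their Appendix H.1 takes $q=1$, which gives the distance $\|Z\|_\infty$.

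Let $(X,\tilde X)$ have any joint distribution under which $d^{0,1}\le\epsilon$. This includes both uniform sampling from the ball and an adversarial choice of $\tilde X$. For a threshold $\sigma>0$, the vulnerability of $f$ is

$$Adv^{0,1}_\epsilon[f]=\mathbb P\big[d_{\mathcal Y}\big(f(G,\tilde X),f(G,X)\big)>\sigma\big].$$

**Definition 3.1** (Abbahaddou et al., 2024). We call $f$ *$((d^{0,1},\epsilon),(d_{\mathcal Y},\gamma))$–robust* when $Adv^{0,1}_\epsilon[f]\le\gamma$.

## 4 The Expected Robustness of Graph Convolutional Networks

### 4.1 On the Upper Bound

An $L$-layer GCN computes $f(G,X)=H^{(L)}$ from

$$H^{(0)}=X,\qquad H^{(\ell)}=\phi^{(\ell)}\big(\tilde AH^{(\ell-1)}W^{(\ell)}\big).$$

Here $\tilde A=D^{-1/2}AD^{-1/2}$ is the normalized adjacency matrix, with or without self-loops. Each $\phi^{(\ell)}$ is a 1-Lipschitz function applied entrywise; Section 4.2 covers activations that mix coordinates. The sums of normalized walks are the entries of

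$$\hat w=\tilde A^L\mathbf 1,\qquad\text{and we put}\quad \hat w_G=\max_{u\in\mathcal V}\hat w_u .$$

This is the matrix form of the quantity $\hat w_u$ in Appendix C of Abbahaddou et al. (2024), which has one neighborhood sum for each of the $L$ layers.

**Theorem 4.1.** *Let $f$ be an $L$-layer GCN subject to feature attacks with budget $\epsilon$.*

- *For every feature distance of Section 3, $f$ is $((d^{0,1},\epsilon),(d_1,\gamma_1))$–robust with*
$$\gamma_1=\frac{\epsilon}{\sigma}\Big(\sum_{u\in\mathcal V}\hat w_u\Big)\prod_{\ell=1}^L\|W^{(\ell)}\|_1 .$$
- *For the feature distance $\|Z\|_\infty$, $f$ is $((d^{0,1},\epsilon),(d_\infty,\gamma_\infty))$–robust with*
$$\gamma_\infty=\frac{\epsilon}{\sigma}\,\hat w_G\prod_{\ell=1}^L\|W^{(\ell)}\|_\infty .$$

*In both cases, the vulnerability is zero if $\gamma_p\le1$.*

The proof is given in Appendix A. Both bounds are obtained by taking a norm in the inequality

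$$|f(G,\tilde X)-f(G,X)|\;\le\;\tilde A^L\,|Z|\,|W^{(1)}|\cdots|W^{(L)}|. \tag{1}$$

The only property of $\tilde A$ that we use is that its entries are nonnegative. The theorem hence holds for every nonnegative propagation matrix.

**Comparison With the Original Proof.** The original argument is also elementary, but it has four stages. It expands the state of a node into $L$ nested neighborhood sums, collects the degree factors into walks, assembles the node-wise estimates into matrix norms, and applies Markov's inequality. In our proof, associativity of the matrix product replaces the first two stages. The third is absent, since we never pass to individual nodes. The fourth reduces to the remark that the event is empty when $\gamma_p\le 1$.

The original expansion also removes activations from inside the norm of a sum, which the Lipschitz property does not permit. For example, ReLU gives $|\phi(1)+\phi(-1)|=1$, whereas $|1+(-1)|=0$. That step can be repaired with the triangle inequality, but it does not arise in our proof.

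### 4.2 On the Generalization to Other Norms and Activations

The original proof aims at a node-wise estimate in an unspecified vector norm. This estimate follows from the same one-layer inequality when $|H|$ is read as the column of row norms of $H$.

**Proposition 4.2.** *Give the feature space of each layer a norm. Suppose that $\phi^{(\ell)}$ acts row by row and is 1-Lipschitz in that norm, and let $c_\ell$ be the operator norm of $x\mapsto xW^{(\ell)}$. If every row of $Z$ has norm at most $\epsilon$, then the output at node $u$ changes by at most $\epsilon\,\hat w_u\prod_\ell c_\ell$ in norm.*

Appendix B proves this and recovers $\gamma_1$ and $\gamma_\infty$ from it, whether the weights are written on the right or on the left.

### 4.3 On the Tightness of the Statement

We finally verify that our conventions on walks and budgets are forced.

**Proposition 4.3.**

1. *For every $G$ and $L$, neither $\sum_u\hat w_u$ nor $\hat w_G$ can be replaced by a smaller number in Theorem 4.1.*
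2. *If $\hat w$ is replaced by $\tilde A^{L-1}\mathbf 1$, the first bound fails for every even $L$ and the second fails for every odd $L$, even under uniformly sampled perturbations.*
3. *The second bound fails for the spectral budget and for the budgets $\max_u\|Z_u\|_{\ell_q}$ with $q>1$.*

The proof is given in Appendix C. For the special case of the spectral budget, the first bound does hold with $L-1$ edges, and we show there that this too follows from (1).

## 5 Conclusion

We have derived the expected robustness bounds for GCNs under node feature attacks from a single entrywise comparison with a linear network. The resulting guarantee holds for every attack within the budget, and its graph factors are optimal.

## A Proof of Theorem 4.1

*Proof.* Put $\Delta=f(G,\tilde X)-f(G,X)$. Since the activation is 1-Lipschitz and $\tilde A\ge0$, every layer satisfies

$$|\phi(\tilde AH'W)-\phi(\tilde AHW)|\le|\tilde A(H'-H)W|\le\tilde A\,|H'-H|\,|W|. \tag{2}$$

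Multiplication by nonnegative matrices preserves entrywise inequalities, so $L$ applications of (2) give (1). Taking norms in (1), we obtain for $p\in\{1,\infty\}$

$$\|\Delta\|_p\le\big\|\tilde A^L|Z|\big\|_p\prod_{\ell=1}^L\|W^{(\ell)}\|_p .$$

- For $p=1$, each column of $|Z|$ is at most $\epsilon\mathbf 1$. Each column of $\tilde A^L|Z|$ is thus at most $\epsilon\hat w$, and its sum is at most $\epsilon\sum_u\hat w_u$.
- For $p=\infty$, we have $\big\|\tilde A^L|Z|\big\|_\infty\le\|\tilde A^L\|_\infty\|Z\|_\infty\le\hat w_G\,\epsilon$.

In both cases, $\|\Delta\|_p\le\gamma_p\sigma$ for every attack within the budget. If $\gamma_p\le1$, the event $\|\Delta\|_p>\sigma$ is therefore empty. If $\gamma_p>1$, its probability is at most $1<\gamma_p$. $\square$

## B Proof of Proposition 4.2

*Proof.* Read $|H|$ as the column of row norms of $H$, and $|W^{(\ell)}|$ as the scalar $c_\ell$. Then (2) still holds, by the Lipschitz property and the triangle inequality in each row. Hence $|\Delta|\le\tilde A^L|Z|\prod_\ell c_\ell\le\epsilon\,\hat w\prod_\ell c_\ell$. $\square$

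**Weights on the Right.** With the $\ell_\infty$ norm on rows, $c_\ell=\|W^{(\ell)}\|_1$, and so $\|\Delta\|_1\le\sum_u\|\Delta_u\|_{\ell_\infty}\le\gamma_1\sigma$. With the $\ell_1$ norm on rows, $c_\ell=\|W^{(\ell)}\|_\infty$, and so $\|\Delta\|_\infty=\max_u\|\Delta_u\|_{\ell_1}\le\gamma_\infty\sigma$.

**Weights on the Left.** The original proof lets the weights act on column vectors from the left. Measuring node states and perturbations in $\ell_p$ then gives $c_\ell=\|W^{(\ell)}\|_p$. Consequently, $\sum_u\|\Delta_u\|_{\ell_1}\le\gamma_1\sigma$ for $p=1$, and $\max_u\|\Delta_u\|_{\ell_\infty}\le\gamma_\infty\sigma$ for $p=\infty$.

In each case, robustness for the indicated output distance follows from the last two sentences of Appendix A.

## C Proof of Proposition 4.3

*Proof.* Throughout, we take $X=0$, identity weight matrices and ReLU activations. Then $\Delta=\tilde A^LZ$ whenever $Z\ge0$.

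**Part 1.** Let $c$ be $\sum_u\hat w_u$ or $\hat w_G$, according to the bound considered, and let $0\le c'<c$. Choose $\epsilon'<\epsilon$ and $\sigma$ with $\epsilon c'<\sigma<\epsilon'c$. For $K=1$ and $Z=\epsilon'\mathbf 1$, the output distance is $\epsilon'c>\sigma$. The vulnerability is thus $1$, whereas $\epsilon c'/\sigma<1$.

**Part 2.** Consider the path on three nodes. We claim that $\tilde A^L\mathbf 1$ has a larger sum than $\tilde A^{L-1}\mathbf 1$ when $L$ is even, and a larger maximum when $L$ is odd.

Without self-loops, $\tilde A^k\mathbf 1$ equals $\mathbf 1$ for even $k$ and $(1/\sqrt2,\sqrt2,1/\sqrt2)^T$ for odd $k$. The claim follows from $3>2\sqrt2$ and $\sqrt2>1$.

With self-loops, $s=(\sqrt2,\sqrt3,\sqrt2)^T$ and $t=(\sqrt3,-2\sqrt2,\sqrt3)^T$ are eigenvectors of $\tilde A$ with eigenvalues $1$ and $-1/6$, and

$$\tilde A^k\mathbf 1=a\,s+b\,(-1/6)^k\,t,\qquad a=\frac{2\sqrt2+\sqrt3}{7},\quad b=\frac{\sqrt3-\sqrt2}{7}>0 .$$

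The entries of $t$ have a positive sum, which gives the claim for even $L$. For odd $k$, the middle entry exceeds $a\sqrt3>1$. For even $k$, it is below $a\sqrt3$ and the outer entries are at most $1$. This gives the claim for odd $L$.

Part 1 now applies, with $c'$ the graph factor computed from $\tilde A^{L-1}\mathbf 1$. To treat uniform sampling, keep the same $\epsilon'$ and $\sigma$ and make $m$ copies of the example. For $d_\infty$, use $m$ disjoint paths with $K=1$. For $d_1$, use one path with $K=m$ feature columns and the budget $q=\infty$.

In both cases the ball is a cube, so the copies are perturbed independently, and the output distance is the maximum over the copies. With probability $\rho=\big((\epsilon-\epsilon')/(2\epsilon)\big)^3>0$, all three entries of $Z$ in a given copy exceed $\epsilon'$, and the output distance then exceeds $\sigma$. The vulnerability is therefore at least $1-(1-\rho)^m$, which tends to $1$. The proposed bound $\epsilon c'/\sigma<1$ does not depend on $m$.

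**Part 3.** Take one node with a self-loop, $K=2$ and $Z=\epsilon'2^{-1/q}(1,1)$. The $\ell_q$ norm of $Z$ is $\epsilon'$, and for $q=2$ this is also its spectral norm. Since $q>1$, we can choose $\epsilon'<\epsilon$ and $\sigma$ with $\epsilon<\sigma<\epsilon'2^{1-1/q}=\|\Delta\|_\infty$. The vulnerability is $1$, whereas $\gamma_\infty=\epsilon/\sigma<1$. $\square$

**The Spectral Budget.** For an arbitrary GCN, suppose that $\|Z\|_2\le\epsilon$, so that each column of $Z$ has Euclidean norm at most $\epsilon$. Row $u$ of $\tilde A$ has $D_{uu}$ nonzero entries, each at most $D_{uu}^{-1/2}$, and hence has Euclidean norm at most $1$. By the Cauchy–Schwarz inequality, every entry of $\tilde A|Z|$ is at most $\epsilon$. Each column of $\tilde A^L|Z|$ is then at most $\epsilon\tilde A^{L-1}\mathbf 1$, and Appendix A gives the first bound with $\tilde A^{L-1}\mathbf 1$ in place of $\hat w$.
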